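\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb,enumerate,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{fact}[thm]{Fact}
\newtheorem{hyp}[thm]{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\D}{\mathrm D}
\newcommand{\End}{\mathrm{End}}
\newcommand{\g}{\mathfrak g}
\newcommand{\tor}{\mathfrak t}
\newcommand{\ab}{\mathfrak a}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\sinc}{\operatorname{sinc}}
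\newcommand{\image}{\operatorname{im}}

\title{Images of straight lines under the end-point map\\
of invariant systems of small corank on $SU(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which sequences occur as the derivatives $\D^k_u\End[\Delta u]$, $k=1,2,\dots$, of an end-point map in a single direction. We give a complete answer for every left-invariant distribution of corank at most $n-4$ on $SU(n)$ and every control $u$, abnormal or not. A curve through $\End(u)$ has the form $s\mapsto\End(u+s\Delta u)$ if and only if it is entire of exponential type and its initial velocity lies in the image of $\D_u\End$. For some distributions of corank $n-1$ this fails already for $2$-jets. The proof rests on a factorization theorem: for $n\ge4$, an entire $n\times n$ matrix function of exponential type, unitary on the real line and equal to the identity at zero, is a product of $4^{n-4}$ such functions, each acting on four coordinates only.
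\end{abstract}

\section{Introduction}

\paragraph{The problem}
Let $\End^T$ be the end-point map of a control-linear system. J\'o\'zwikowski and Sikorski \cite{JS} studied its directional derivatives
$$\D^k_u\End^T[\Delta u]=\frac{d^k}{ds^k}\Big|_{s=0}\End^T(u+s\Delta u).$$
They showed that, in adapted coordinates, the first $k$ of them follow a control-affine system $(\Sigma^{(k)})$ steered by $\Delta u$. We are interested in the converse question: \emph{which infinite sequences of derivatives can one direction produce?} For an analytic system this amounts to asking which curves are images of straight lines through $u$.

For an invariant system on a matrix group there are three evident restrictions. The sequence must be the jet of a curve in the group, its first term must lie in $\image\D_u\End^T$, and its $k$-th term must be bounded by $C^k$. Their sufficiency is far from evident. Even if every $(\Sigma^{(k)})$ is controllable, the norms of the controls which match the first $k$ terms may tend to infinity with $k$.

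\paragraph{Our results}
Theorem~\ref{thm:main} states that on $SU(n)$ there are no further restrictions if the distribution has corank at most $n-4$. Nothing else is assumed about the distribution, and nothing about $u$ beyond integrability. In particular, if $u$ is not abnormal, then every entire curve of exponential type through $\End^T(u)$ is the image of a line. The bound $n-4$ cannot be raised to $n-1$ (Example~\ref{ex:2}). We do not settle the coranks $n-3$ and $n-2$. For generic distributions, and controls which vanish on some interval, the conclusion extends to coranks of order $n^2$ (Proposition~\ref{prop:large}).

The idea is as follows. Suppose that the desired curve moves only four coordinates of $\C^n$. By a theorem of Potapov it is produced by some direction, which is usually not admissible. We make this direction admissible by adding a diagonal term which commutes with it. This multiplies the curve by a one-parameter group, an error with finitely many parameters which can be removed afterwards. The main work is to write an arbitrary curve as a \emph{finite} product of curves of this special kind (Theorem~\ref{thm:factor}).

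\paragraph{A remark about earlier work}
For corank zero our theorem is a restatement of Potapov's \cite{Pot}. For proper distributions, the closest exact results that we know concern trigonometric polynomials in $SU(2)$ and $u=0$ \cite{LYC}. Prescribing $s\mapsto\End^T(u+s\Delta u)$ also means steering a continuum of systems with one control. Lie brackets solve problems of this type approximately \cite{LK,ABS}, while exact controllability in the usual function spaces meets obstructions \cite{BCR}. Here we determine the exact reachable set. The papers \cite{BMS,Joz} use finitely many derivatives of the end-point map to obtain optimality conditions.

Polynomial loops in $U(n)$ are products of loops of degree one \cite{PS}, but the number of factors grows with the degree, and Potapov's product is a continuous one. We have not met a statement like Theorem~\ref{thm:factor}. Its proof borrows several ideas: stable range arguments \cite{Bass}, the use of stabilizers of vectors in bounded generation \cite{ER}, H\"ormander's proof of a corona theorem \cite{Hor}, Donaldson's method for uniform transversality \cite{Don}, and completion by spectral factorization, used for instance in \cite{LYC}.

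\paragraph{Notation: band-limited functions}
Let $\A$ be the algebra of entire functions of exponential type which are bounded on $\R$. We call such functions, and matrices formed of them, \emph{band-limited}. The symbol $|\cdot|$ denotes the Euclidean or operator norm. If a band-limited $F$ has type at most $\tau$, then $|F(z)|\le e^{\tau|\Im z|}\sup_\R|F|$ by the Phragm\'en--Lindel\"of principle. By the Paley--Wiener--Schwartz theorem, $\A$ consists of the functions in $L^\infty(\R)$ with compact Fourier spectrum.

We put $F^*(z)=\overline{F(\bar z)}^{\,\top}$. Vectors $x,y\in\A^m$ are \emph{orthogonal} if $y^*x=0$, and $x$ is a \emph{unit vector} if $x^*x=1$. For a subspace $E\subset\C^n$ consider the group
$$\UU(E)=\{M\in\A^{n\times n}\ |\ M^*M=I,\ M(0)=I,\ M=I\text{ on }E^\perp\}.$$
We write $\phi\succ0$ on a set $\Gamma\subset\C$ if $\phi(z)\ge\kappa e^{-|\Im z|/\kappa}$ on $\Gamma$ for some $\kappa>0$. If no set is mentioned, then $\Gamma=\C$.

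The Hardy spaces $H^2$ and $H^\infty$ refer to the upper half-plane. A matrix $\Theta$ over $H^\infty$ is \emph{inner} if its boundary values are isometries. We use three classical results.

\begin{fact}[Fej\'er--Riesz--Akhiezer, {\cite[Sec.~7.5]{Boas}}]\label{f:FR}
If $\beta\in\A$ has type at most $2\tau$ and $\beta\ge0$ on $\R$, then $\beta=b^*b$ for some $b\in\A$ of type at most $\tau$, with $b(0)\ge0$.
\end{fact}

\begin{fact}[Beurling--Lax, \cite{Lax}]\label{f:BL}
A closed subspace of $H^2(\C^m)$ invariant under multiplication by $H^\infty$ equals $\Theta H^2(\C^k)$ for some inner $m\times k$ matrix $\Theta$.
\end{fact}

\begin{fact}[Potapov, \cite{Pot}; see also \cite{AD}]\label{f:P}
Let $\Theta$ be an entire square inner matrix with $\Theta(0)=I$. Then $\Theta(z)=Y(1,z)$, where $\partial_tY=izYH(t)$ and $Y(0,z)=I$, for some bounded measurable family of Hermitian matrices $H(t)\ge0$.
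\end{fact}

\section{Variations of infinite order}

\paragraph{The geometric setting}
Let $G=SU(n)$, $\g=\su(n)$, and let $V\subset\g$ be a real subspace of codimension $c$, the \emph{corank}. Consider the system
\begin{equation}\tag{$\Lambda$}
\dot g(t)=g(t)u(t),\qquad g(0)=I,\qquad u\in L^1([0,T],V),
\end{equation}
and its end-point map $\End^T(u)=g(T)$. Fix $u$ and put $V_t=\Ad_{g(t)}V$. Below, all intervals are compact and have positive length.

For $J=[t_0,t_1]$ and $v\in L^1(J,\mathfrak u(n))$ define $Q_v(s)=Y(t_1,s)$, where
\begin{equation}\label{eq:Q}
\partial_tY=sYv(t),\qquad Y(t_0,s)=I.
\end{equation}
The function $Q_v$ is entire, unitary on $\R$, and bounded by $\exp(|s|\int|v|)$. Hence $Q_v\in\UU(\C^n)$. Moreover $Q_v'(0)=\int v$, and concatenation of controls corresponds to multiplication. Differentiation in $t$ shows that
\begin{equation}\label{eq:End}
\End^T(u+s\Delta u)=Q_v(s)\,g(T),\qquad\text{where }v(t)=\Ad_{g(t)}\Delta u(t).
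\end{equation}
If we write $Y=I+\sum_{k\ge1}s^kq^{(k)}(t)$, then the $q^{(k)}$ are, up to normalization, the adapted coordinates of \cite[Sec.~4.1]{JS}. Thus \eqref{eq:Q} collects all the systems $(\Sigma^{(k)})$.

We call $v\in L^\infty(J,\g)$ \emph{admissible} if $v(t)\in V_t$ almost everywhere, and we then say that $Q_v$ is \emph{realized on $J$}. Let $\VV(J)$ be the space of integrals of admissible controls on $J$. Bounded directions are dense in $L^1$, so $\image\D_u\End^T=\VV([0,T])\,g(T)$.

\begin{thm}\label{thm:main}
Assume that $c\le n-4$ and let $u\in L^1([0,T],V)$. For a curve $\gamma:\R\to SU(n)$ the following conditions are equivalent:
\begin{enumerate}[(a)]
\item $\gamma(s)=\End^T(u+s\Delta u)$ for some $\Delta u\in L^1([0,T],V)$ and all $s\in\R$;
\item the same holds with $\Delta u\in L^\infty([0,T],V)$;
\item $\gamma$ is band-limited, $\gamma(0)=\End^T(u)$, and $\gamma'(0)\in\image\D_u\End^T$.
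\end{enumerate}
\end{thm}

The implications (b)$\Rightarrow$(a)$\Rightarrow$(c) follow from \eqref{eq:End}, in any corank. The remaining one is proved in Section~\ref{sec:construction}.

\begin{example}[A rotating distribution, part 1]\label{ex:1}
For $1\le c\le n-1$ take
$$V=\{X\in\g\ |\ X_{jn}\in\R\text{ for }j\le c\},\qquad u\equiv\tfrac in\operatorname{diag}(1,\dots,1,1-n).$$
Then $V+[u,V]=\g$, so the distribution is bracket-generating. The space $V_t$ is given by $X_{jn}\in e^{it}\R$ for $j\le c$. Hence $\VV([0,T])=\g$, that is, $u$ is not abnormal. If $c\le n-4$, the theorem says that every band-limited curve through $g(T)$ is the image of a line through $u$, however small $T$ is.
\end{example}

\paragraph{Directions without constraints}
We write $P_E$ for the orthogonal projection onto $E$, and extend the elements of $\su(E)$ by zero on $E^\perp$.

\begin{lem}\label{lem:free}
For every $N\in\UU(E)$ and every interval $J$ there are $w\in L^\infty(J,\su(E))$ and $a\in\R$ such that $Q_w(s)=N(s)e^{iasP_E}$.
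\end{lem}
\begin{proof}
If $N$ has type at most $\tau$, then $e^{i\tau s}N(s)|_E$ is inner. Apply Fact~\ref{f:P}, rescale the time to $J$, and let $w$ be the traceless part of the resulting control. The scalar part contributes only an exponential factor.
\end{proof}

\section{Band-limited unit vectors}

\paragraph{Completion and left inverses}
We begin with two facts of linear algebra over $\A$.

\begin{lem}\label{lem:complete}
If $p\in\A^n$ is a unit vector with values in $E$, then $p=Np(0)$ for some $N\in\UU(E)$.
\end{lem}
\begin{proof}
We may assume that $E$ is the whole space. Let $p$ have type at most $\tau$. By Fact~\ref{f:BL}, the closure of $e^{2i\tau s}(I-pp^*)H^2(E)$ equals $\Theta H^2(\C^k)$ with $\Theta$ inner. On $\R$ we have $p^*\Theta=0$.

For $\phi\in H^2(E)$ write $e^{2i\tau s}(I-pp^*)\phi=\Theta\psi$ with $\psi\in H^2(\C^k)$. Then $\psi=e^{2i\tau s}\Theta^*\phi$. Hence $\Theta\Theta^*=I-pp^*$, and $e^{2i\tau s}\Theta^*$ has entries in $H^\infty$. So the spectrum of $\Theta$ lies in $[0,2\tau]$, and $U=(p,\Theta)$ is a band-limited unitary matrix. Take $N=U\,U(0)^{-1}$.
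\end{proof}

\begin{lem}\label{lem:corona}
If $f\in\A^m$ and $|f|\succ0$, then $\ell f=1$ for some row $\ell$ over $\A$.
\end{lem}
\begin{proof}
Let $\omega$ be smooth with $|\omega(z)|\le Ce^{C|\Im z|}$. Put $L=C+2$ and
$$b(z)=\frac1\pi\int_\C\frac{\sin(z-\zeta)}{(z-\zeta)^2}\,
e^{-iL\operatorname{sgn}(\Im\zeta)(z-\zeta)}\,\omega(\zeta)\,dA(\zeta).$$
The integrand is bounded by a constant times
$$\frac{e^{(L+1)|\Im z|}\,e^{-|\Im\zeta|}}{|z-\zeta|(1+|z-\zeta|)},$$
so $b=O(e^{(L+1)|\Im z|})$. The kernel is the Cauchy kernel times an entire function of $z$ equal to $1$ at $\zeta$. Therefore $\bar\partial b=\omega$.

Now let $\phi_j=\bar f_j/|f|^2$. The functions $\phi_j\bar\partial\phi_k$ satisfy a bound of the above form, so we can solve $\bar\partial b_{jk}=\phi_j\bar\partial\phi_k$ in this way. Put $\ell_j=\phi_j+\sum_k(b_{jk}-b_{kj})f_k$. From $\sum_j\phi_jf_j=1$ we get $\ell f=1$ and $\bar\partial\ell_j=0$. The bounds give $\ell_j\in\A$.
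\end{proof}

\paragraph{General position}
Two generic functions of one complex variable have no common zero, and one generic complex function has no real zero. We need a version of this with bounds independent of $\Re z$. Let $\sigma_d(S)$ denote the $d$-th largest singular value of a matrix $S$.

\begin{lem}\label{lem:avoid}
Let either $d=2$ and $\Gamma\subset\C$, or $d=1$ and $\Gamma\subset\R$. Let $f\in\A^m$ and $S\in\A^{m\times k}$, with $\sigma_d(S)\succ0$ on $\Gamma$.
\begin{enumerate}[(i)]
\item There is $h\in\A^k$ with $|h(z)|\le e^{|\Im z|}$ on $\C$, such that $|f+Sh|\succ0$ on $\Gamma$.
\item If $h_0\in\C^k$ and $f(0)+S(0)h_0\ne0$, then there is $h\in\A^k$ with $h(0)=h_0$, such that $|f+Sh|\succ0$ on $\Gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Put $\theta=5/6$ and $\sinc z=(\sin z)/z$. Note that $\sinc1>\theta$ and $\theta^6>1/3$. We shall choose a small $\delta>0$, and then a large integer $N_0$. To begin with, we require that $|\sinc z|\ge\theta$ for $|\Re z|\le1$, $|\Im z|\le\delta$, and that $4\theta^{N_0}\le1$.

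Let $N_j=7^jN_0$ and $L_{2l}=L_{2l+1}=N_{2l+1}$, so that $N_j\le L_j\le7N_j$. For $j\ge0$ and integers $\nu\equiv j\pmod2$ define
\begin{align*}
B_{j\nu}&=\{z\ |\ |\Re z-2\nu L_j|\le L_j,\ |\Im z|\le\delta L_j\},\\
\psi_{j\nu}(z)&=\theta^{N_j}\sinc^{N_j}(z/L_j-2\nu).
\end{align*}
The boxes with $j=2l$ and $j=2l+1$ together cover the strip $|\Im z|\le\delta L_{2l}$. The inequality $|\sinc z|\le e^{|\Im z|}\min(1,|\Re z|^{-1})$ gives
\begin{equation}\label{eq:b1}
\sum_\nu|\psi_{j\nu}(z)|\le2\theta^{N_j}e^{|\Im z|}\qquad\text{on }\C.
\end{equation}
If $z\in B_{j\nu}$, then on either side the other centres $2\nu'$ lie at distances at least $3,7,11,\dots$ from $\Re z/L_j$. Also $\sum_{i\ge0}(3+4i)^{-N_j}\le2\theta^{6N_j}$. Hence on $B_{j\nu}$
\begin{equation}\label{eq:b2}
|\psi_{j\nu}|\ge\theta^{2N_j},\qquad
\sum_{\nu'\ne\nu}|\psi_{j\nu'}|+\sum_{j'>j}\sum_{\nu'}|\psi_{j'\nu'}|\le8\theta^{7N_j}e^{|\Im z|}.
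\end{equation}

We look for $h=\sum a_{j\nu}\psi_{j\nu}$, with coefficients in the unit ball of $\C^k$. By \eqref{eq:b1}, every such sum is entire and bounded by $e^{|\Im z|}$. Therefore $e^{|\Im z|}$, $|S|$, $|(f+Sh)'|$ and, on $\Gamma$, $1/\sigma_d(S)$ are at most $Ce^{C|\Im z|}$. Here $C$ does not depend on $\delta$, $N_0$ or the coefficients. On $B_{j\nu}$ we have $|\Im z|\le7\delta N_j$. So, for $\delta$ small and $N_0$ large, these four quantities and $L_j$ are bounded there by $\Lambda_j=\theta^{-N_j/10}$, for every $j$.

We choose the coefficients by induction on $j$. Let $h_{<j}$ be the sum of the terms with first index less than $j$, and put $\eta_j=\theta^{5N_j}$. We claim that for each $\nu$ there is $a$ with $|a|\le1$ such that
\begin{equation}\label{eq:b3}
F_a:=f+S(h_{<j}+a\psi_{j\nu})\quad\text{satisfies}\quad|F_a|\ge\eta_j\text{ on }B_{j\nu}\cap\Gamma.
\end{equation}
Take an $(\eta_j/\Lambda_j)$-net in $B_{j\nu}\cap\Gamma$ with at most $(C_0\Lambda_j^2/\eta_j)^d$ points, where $C_0$ denotes a constant depending only on $k$. If \eqref{eq:b3} fails, then $|F_a(z)|<2\eta_j$ at some point $z$ of the net. By the singular value decomposition of $S(z)$, this confines $d$ orthonormal coordinates of $a$ to discs of radius $2\eta_j\Lambda_j\theta^{-2N_j}$. The proportion of the unit ball which is excluded is thus at most
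$$\big(C_0\Lambda_j^2/\eta_j\big)^d\big(C_0\eta_j\Lambda_j\theta^{-2N_j}\big)^{2d}
=\big(C_0^3\,\theta^{3N_j/5}\big)^d.$$
This is less than $1$ for large $N_0$, which proves the claim. Let $a_{j\nu}$ be such an $a$.

By \eqref{eq:b2} and \eqref{eq:b3}, for large $N_0$ the full sum $h$ satisfies
$$|f+Sh|\ge\eta_j-8\Lambda_j^2\theta^{7N_j}\ge\eta_j/2\qquad\text{on }B_{j\nu}\cap\Gamma.$$
Given $z\in\Gamma$, take the least $l$ with $|\Im z|\le\delta L_{2l}$. Then $z$ lies in a box with $N_j\le L_{2l}\le\max(7N_0,49|\Im z|/\delta)$. This proves (i).

(ii) Let $\chi=(\sin z,\,1-\sinc z)$, $\tilde f=f+Sh_0$ and $\tilde S=(\chi_1S,\chi_2S)$. We have $\tilde S(0)=0$ and $\tilde f(0)\ne0$. Hence there is a disc around $0$ on which $|\tilde f+\tilde S\tilde h|\ge|\tilde f(0)|/2$ for all $\tilde h$ bounded by $e^{|\Im z|}$. Outside this disc $|\chi|$ is bounded away from zero, because $\chi_1/z+\chi_2=1$. Since $\sigma_d(\tilde S)=|\chi|\sigma_d(S)$, part (i) applies to $\tilde f$ and $\tilde S$ on $\Gamma$ with the disc removed. If it gives $\tilde h=(h_1,h_2)$, take $h=h_0+\chi_1h_1+\chi_2h_2$.
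\end{proof}

\paragraph{Orthogonal unit vectors}
A vector over $\A$ cannot be normalized by division, since the quotient need not be entire. The next lemma gets around this.

\begin{lem}\label{lem:orth}
Let $m\ge4$, $f\in\A^m$ and $|f|\succ0$. For every unit vector $e\in\C^m$ orthogonal to $f(0)$ there is a unit vector $w\in\A^m$ with $f^*w=0$ and $w(0)=e$.
\end{lem}
\begin{proof}
Fix orthonormal vectors $e',e''$ orthogonal to $e$ and $f(0)$.

\emph{Step 1: two vectors orthogonal to $f$ with product one.}
By Lemma~\ref{lem:corona} there is $\ell$ with $\ell f=1$. Put $P=I-f\ell$ and $S=PP^*$, so that $f^*P^*=0$. The matrix $S(z)$ is the identity on $\ker\ell(z)\cap\ker f^*(z)$, which has dimension at least $2$. Hence $\sigma_2(S)\ge1$. Moreover $P^*(0)e'=e'$ and $S(0)e'\ne0$.

Lemma~\ref{lem:avoid}(ii) gives $h$ with $h(0)=e'$ and $|Sh|\succ0$. Lemma~\ref{lem:corona} then gives a row $\lambda$ with $\lambda Sh=1$. The vectors $x=P^*h$ and $y_0=P^*\lambda^*$ satisfy
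$$f^*x=f^*y_0=0,\qquad y_0^*x=1,\qquad x(0)=e'.$$
In particular $|x|$ is bounded away from zero on $\R$.

\emph{Step 2: a further orthogonal vector.}
For pairwise orthogonal $f_1,\dots,f_j\in\A^m$, bounded away from zero on $\R$, put
$$\Pi(f_1,\dots,f_j)=\Big(\prod_if_i^*f_i\Big)\Big(I-\sum_i\frac{f_if_i^*}{f_i^*f_i}\Big).$$
This matrix is band-limited. On $\R$ it is the projection onto the orthogonal complement of the $f_i$, multiplied by a positive function bounded away from zero.

Let $\Pi_1=\Pi(f,x)$ and $y=y_0+\Pi_1h_1$. For every $h_1\in\A^m$ we have $f^*y=0$ and $y^*x=1$. As $y_0(0)-e'$ is orthogonal to $f(0)$ and $e'$, a suitable value $h_1(0)$ gives $y(0)=e'+e''$. Apply Lemma~\ref{lem:avoid}(ii), with $d=1$ and $\Gamma=\R$, to $\Pi_1y=\Pi_1y_0+\Pi_1^2h_1$. We obtain $h_1$ with this value at $0$, for which $\Pi_1y$ is bounded away from zero on $\R$.

On $\R$ the matrix $\Pi_2=\Pi(f,x,\Pi_1y)$ has rank $m-3\ge1$. The same lemma gives $h_2$ with $h_2(0)=e$, such that $w_1=\Pi_2h_2$ is bounded away from zero on $\R$. This vector is orthogonal to $f$, $x$ and $y$, and $w_1(0)$ is a positive multiple of $e$. Put $\rho=w_1^*w_1$. After rescaling $w_1$ we may assume that
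$$0<\inf_\R\rho\le\sup_\R\rho\le1.$$

\emph{Step 3: there is $\eps\in\A$ with $\eps+\eps^*=1$ and $\eps\eps^*\in\rho\A$.}
All derivatives of $1/\rho$ are bounded on $\R$. Choose a smooth real function $\mu$ with $\mu(\xi)+\mu(-\xi)=1$ and $\mu=0$ on $(-\infty,-1]$. Let $K$ have Fourier transform $\mu(\xi)/(1+\xi^2)$. This transform and its derivative are square integrable, so $K\in L^1(\R)$. The function
$$\varphi=K*\big(1/\rho-(1/\rho)''\big)$$
is bounded, has spectrum in $[-1,\infty)$, and satisfies $\varphi+\bar\varphi=1/\rho$.

Put $\eps=\rho\varphi=1-\rho\bar\varphi$. The first expression bounds its spectrum from below and the second from above. So $\eps\in\A$, and $\eps+\eps^*=1$. For the same reason $\bar\eps\varphi=\eps\bar\varphi$ belongs to $\A$. Its product with $\rho$ is $\eps\eps^*$.

\emph{Step 4: normalization.}
Define
$$w_0=\big(1-\rho/\rho(0)\big)(1-\rho)^N(\eps x+\eps^*y),$$
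with $N$ so large that $|w_0|\le1$ on $\R$. Modulo the ideal $\rho\A$ we have
$$w_0^*w_0\equiv\eps^2y^*x+(\eps^*)^2x^*y\equiv(\eps+\eps^*)^2=1.$$
Thus $1-w_0^*w_0=\rho\beta$, where $\beta\in\A$ and $\beta\ge0$ on $\R$. Write $\beta=b^*b$ by Fact~\ref{f:FR}, and put $w=w_0+bw_1$. Then $f^*w=0$, and $w^*w=1$ because $w_1^*w_0=0$. Finally $w_0(0)=0$ and $b(0)\ge0$, so $w(0)=e$.
\end{proof}

\section{Factorization of band-limited curves}

Fix any orthonormal basis $e_1,\dots,e_n$ of $\C^n$. A \emph{block} is a subspace spanned by four of its vectors.

\begin{thm}\label{thm:factor}
For $n\ge5$,
$$\UU(\C^n)=\UU(e_n^\perp)\cdot\UU(e_1^\perp)\cdot\UU(e_2^\perp)\cdot\UU(e_n^\perp).$$
Consequently, for $n\ge4$ every $M\in\UU(\C^n)$ is a product of $4^{n-4}$ factors, each belonging to $\UU(E)$ for some block $E$.
\end{thm}
\begin{proof}
The second assertion follows from the first by induction. Let $M\in\UU(\C^n)$, and let $p=Me_n$ have type at most $\tau$. Since $p^*p=1$, we have $|p(z)|\ge e^{-\tau|\Im z|}$.

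We first construct a unit vector $w\in\A^n$ such that
\begin{equation}\label{eq:w}
e_n^*w=0,\qquad w(0)=e_1,\qquad|p-(w^*p)w|\succ0.
\end{equation}
For this purpose we use an auxiliary orthonormal basis, in which $e_n$ is the last vector and $e_1=(\frac12,0,0,\frac{\sqrt3}2,0,\dots,0)$. Let $p_j$ be the coordinates of $p$ in this basis, and note that $p_1(0)=0$. Put
$$\Gamma=\{z\ |\ |p_1(z)|\ge\tfrac14e^{-(2\tau+1)|\Im z|}\}.$$
By Lemma~\ref{lem:avoid}(i) there is $h\in\A^2$, bounded by $e^{|\Im z|}$, with $|(p_2,p_3)-p_1^2h|\succ0$ on $\Gamma$. By Fact~\ref{f:FR} there is $b\in\A$ such that
$$w=\big(\tfrac12,\ \tfrac12p_1h_1,\ \tfrac12p_1h_2,\ b,\ 0,\dots,0\big)$$
is a unit vector of type at most $\tau+1$, with $w(0)=e_1$.

The second and third coordinates of $p-2p_1w$ form the vector $(p_2,p_3)-p_1^2h$. Outside $\Gamma$ we have $|2p_1w|\le\frac12e^{-\tau|\Im z|}$. Hence $|p-2p_1w|\succ0$ on all of $\C$. For $r=p-(w^*p)w$, with first coordinate $r_1$, we have $p-2p_1w=r-2r_1w$. So $|r|\succ0$, which proves \eqref{eq:w}.

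By Lemma~\ref{lem:complete} there is $N_1\in\UU(e_n^\perp)$ with $N_1e_1=w$. The projection of $N_1^{-1}p$ onto $e_1^\perp$ equals $f=N_1^{-1}r$. Thus $|f|\succ0$ and $f(0)=e_n$. Lemma~\ref{lem:orth}, applied in $e_1^\perp$, gives a unit vector $\tilde w$ orthogonal to $e_1$ and to $N_1^{-1}p$, with $\tilde w(0)=e_2$.

Choose $N_2\in\UU(e_1^\perp)$ with $N_2e_2=\tilde w$. The unit vector $N_2^{-1}N_1^{-1}p$ is orthogonal to $e_2$, so it equals $N_3e_n$ for some $N_3\in\UU(e_2^\perp)$. Now $(N_1N_2N_3)^{-1}M$ fixes $e_n$, and therefore lies in $\UU(e_n^\perp)$.
\end{proof}

\section{Construction of the direction}\label{sec:construction}

\paragraph{Reduction to a short interval}
It is enough to work on one subinterval of our choice.

\begin{lem}\label{lem:short}
Suppose that, for some interval $J\subset[0,T]$, every $M\in\UU(\C^n)$ with $M'(0)\in\VV(J)$ is realized on $J$. Then condition (c) of Theorem~\ref{thm:main} implies (b).
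\end{lem}
\begin{proof}
Let $M=\gamma\,g(T)^{-1}$, and write $M'(0)=\int_0^Tv$ with $v$ admissible. Let $v_-$ and $v_+$ be the parts of $v$ before and after $J$. The derivative of $Q_{v_-}^{-1}MQ_{v_+}^{-1}$ at $0$ is $\int_Jv$, so this curve is realized on $J$. Insert the corresponding control between $v_-$ and $v_+$, and use \eqref{eq:End}.
\end{proof}

\paragraph{The choice of a basis}
Given an orthonormal basis of $\C^n$, let $\tor\subset\g$ consist of the diagonal matrices. For a block $E$, let $\ab_E\subset\tor$ consist of those which are scalar on $E$. This space has dimension $n-4$ and commutes with $\su(E)$.

\begin{lem}\label{lem:basis}
If $c\le n-4$, there is an orthonormal basis in which $V+\ab_E=\g$ for every block $E$.
\end{lem}
\begin{proof}
We first find a basis with $V+\tor=\g$. Equip $\g$ with an invariant scalar product. For $k\in U(n)$ let $\pi_k:V^\perp\to\tor$ send $A$ to the diagonal part of $k^{-1}Ak$. We must show that some $\pi_k$ is injective. Suppose that the maximal rank $r$ of these maps is less than $c$.

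Take $k$ with $\operatorname{rank}\pi_k=r$, a non-zero $A\in\ker\pi_k$, and any $H\in\tor$ orthogonal to $\image\pi_k$. The rank cannot increase, so every derivative of $\pi_k$ with respect to $k$ maps $\ker\pi_k$ into $\image\pi_k$. Thus $\langle[k^{-1}Ak,X],H\rangle=0$ for all $X\in\g$, which means that $H$ commutes with $k^{-1}Ak$. The latter matrix has a non-zero entry at some position $(j,l)$ with $j\ne l$. Hence $H_{jj}=H_{ll}$ for all such $H$. In other words, $H^{jl}=i(e_je_j^*-e_le_l^*)$ lies in $\image\pi_k$.

It follows that the real-analytic sets
$$\{k\ |\ \dim(\image\pi_k+\R H^{jl})\le r\},\qquad j\ne l,$$
cover a non-empty open subset of $U(n)$. One of them is therefore the whole group. Permuting the basis vectors, we see that each of them is. The $H^{jl}$ span $\tor$, so $r=n-1$, a contradiction.

If $V+\tor=\g$, then $\dim(V\cap\tor)=n-1-c\ge3$. The functionals $H\mapsto\Im(H_{11}-H_{jj})$ span $\tor^*$, so three of them are independent on $V\cap\tor$. Their common kernel is $\ab_E$ for some block $E$. Hence $(V\cap\tor)+\ab_E=\tor$ and $V+\ab_E=\g$.

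By permutation, each set of four indices satisfies this condition in some basis. By analyticity, it does so for an open dense set of bases. We intersect these finitely many sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a basis as in Lemma~\ref{lem:basis}. By continuity, $V_t+\ab_E=\g$ for all blocks $E$ and all $t$ in some interval $J_0\ni0$. So for $t\in J_0$ there are linear maps $\zeta_E(t):\g\to\ab_E$, continuous in $t$, such that
$$X+\zeta_E(t)X\in V_t\qquad\text{for all }X\in\g.$$
We verify the assumption of Lemma~\ref{lem:short}.

\emph{Step 1: diagonal one-parameter groups.}
Choose a basis $Y_1,\dots,Y_\mu$ of the off-diagonal part of $\g$, with each $Y_j$ in $\su(E_j)$ for some block $E_j$. Put $Y_j(t)=Y_j+\zeta_{E_j}(t)Y_j$. On an interval $J\subset J_0$ consider the following linear classes of admissible controls:
\begin{itemize}
\item class $0$ consists of the controls with values in $\tor$;
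\item class $j$, for $1\le j\le\mu$, consists of the controls $\beta(t)Y_j(t)$ with $\int_J\beta=0$.
\end{itemize}
Let $\tor_j(J)\subset\tor$ be the space of integrals of controls of class $j$. Each of these controls has pairwise commuting values, so it realizes $\exp(s\int v)$.

Every admissible $v$ can be written as $v_0+\sum_j\beta_j(t)Y_j(t)$, with $v_0$ of class $0$. If $\int v\in\tor$, then $\int\beta_j=0$ for all $j$. Hence
$$\tor\cap\VV(J)\subset\tor_0(J)+\dots+\tor_\mu(J).$$
Now fix $J\subset J_0$ which minimizes $\sum_j\dim\tor_j(J)$. Then $\tor_j(J')=\tor_j(J)$ for all $j$ and all intervals $J'\subset J$. Divide such a $J'$ into $\mu+1$ parts, and use one class on each part. This shows that $e^{sZ}$ is realized on $J'$ for every $Z\in\tor\cap\VV(J)$.

\emph{Step 2: an arbitrary curve, up to a diagonal factor.}
Let $M\in\UU(\C^n)$, and write $M=M_1\cdots M_r$ as in Theorem~\ref{thm:factor}. Divide $J$ into consecutive intervals $J_1,\dots,J_{r+1}$. We claim that, for each $j\le r$, the curve $M_1\cdots M_je^{sZ_j}$ is realized on $J_1\cup\dots\cup J_j$ for some diagonal $Z_j\in\mathfrak u(n)$.

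We argue by induction, starting with $Z_0=0$. Let $M_j\in\UU(E)$, where $E$ is a block. Diagonal matrices preserve $E$, so $N=e^{-sZ_{j-1}}M_je^{sZ_{j-1}}$ also belongs to $\UU(E)$. Lemma~\ref{lem:free} gives $w\in L^\infty(J_j,\su(E))$ with $Q_w=Ne^{iasP_E}$. The control $v=w+\zeta_E(t)w$ is admissible. Since $\ab_E$ is abelian and commutes with $\su(E)$,
$$Q_v=Ne^{sZ'},\qquad Z'=iaP_E+\int_{J_j}\zeta_E(t)w(t)\,dt.$$
This proves the claim, with $Z_j=Z_{j-1}+Z'$.

\emph{Step 3: removing the diagonal factor.}
We have realized $Me^{sZ_r}$, so $M'(0)+Z_r\in\VV(J)$. If $M'(0)\in\VV(J)$, it follows that $Z_r\in\tor\cap\VV(J)$. By Step~1, $e^{-sZ_r}$ is realized on $J_{r+1}$. Hence $M$ is realized on $J$.
\end{proof}

\section{Examples and applications}

\paragraph{Prescribing the derivatives}
We can now answer the question from the Introduction in its original form.

\begin{cor}
Assume that $c\le n-4$ and let $u\in L^1([0,T],V)$. Let $\gamma$ be a smooth curve in $SU(n)$ with $\gamma(0)=\End^T(u)$ and $\gamma'(0)\in\image\D_u\End^T$.
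\begin{enumerate}[(i)]
\item There is a direction $\Delta u$ with $\D^k_u\End^T[\Delta u]=\gamma^{(k)}(0)$ for all $k\ge1$ if and only if $\sup_k|\gamma^{(k)}(0)|^{1/k}<\infty$.
\item Any finite number of these equations can be solved without the growth condition. In particular, $(\Sigma^{(k)})$ reaches all $k$-jets at time $T$ if and only if $u$ is not abnormal.
\end{enumerate}
\end{cor}
\begin{proof}
(i) The growth condition says that the Taylor series of $\gamma$ defines an entire function of exponential type. This function satisfies $\gamma^*\gamma=I$ and $\det\gamma=1$, because these hold as identities of power series. Apply Theorem~\ref{thm:main}.

(ii) The $k$-jets of curves through $I$ form a connected Lie group with Lie algebra $s\g[s]/s^{k+1}\g[s]$. This algebra is generated by $s\g$, since $[\g,\g]=\g$. Hence every $k$-jet is the jet of a finite product of curves $e^{sX}$ with $X\in\g$. Such a product is band-limited, so Theorem~\ref{thm:main} applies.
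\end{proof}

\begin{example}[A rotating distribution, part 2]\label{ex:2}
In Example~\ref{ex:1} take $c=n-1$ and $T\le\pi$. Consider a direction with $q^{(1)}(T)=0$, and put $x_j=q^{(1)}_{jn}$. From $\dot q^{(2)}=q^{(1)}\dot q^{(1)}$ we get
$$\Im\,q^{(2)}_{nn}(T)=-\sum_{j<n}\int_0^T\Im(\bar x_j\dot x_j)\,dt.$$
For $j<n$ write $x_j=e^{it}(a_j+ib_j)$. The real functions $a_j,b_j$ vanish at $0$ and $T$. The constraint $\dot x_j\in e^{it}\R$ reads $\dot b_j=-a_j$, and it gives $\Im(\bar x_j\dot x_j)=b_j^2-b_j\dot a_j$. Integration by parts and Wirtinger's inequality yield
$$\Im\,q^{(2)}_{nn}(T)=\sum_{j<n}\int_0^T(\dot b_j^2-b_j^2)\,dt\ge0.$$
So if $X\in\g$ and $\Im X_{nn}<0$, no line through $u$ produces the $2$-jet of $e^{s^2X}g(T)$. Yet this is the $2$-jet of a band-limited curve, the distribution is bracket-generating, and $u$ is not abnormal. Thus Theorem~\ref{thm:main} does not extend to corank $n-1$.
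\end{example}

\paragraph{Generic distributions of large corank}
If the reference trajectory rests for a while, the correcting terms need not lie in a single torus. This allows much larger coranks.

\begin{prop}\label{prop:large}
Suppose that $V+\su(F_j)=\g$ for pairwise orthogonal subspaces $F_1,\dots,F_{21}$ of $\C^n$. This holds for an open dense set of subspaces $V$ of any given codimension $c<\lfloor n/21\rfloor^2$. If $u$ vanishes on some interval, then conditions (a), (b) and (c) of Theorem~\ref{thm:main} are equivalent.
\end{prop}
\begin{proof}
For the genericity statement, fix subspaces $F_j$ of dimension $\lfloor n/21\rfloor$ and note that $\dim\su(F_j)\ge c$.

On an interval $J$ where $u=0$, the space $V_t$ is a fixed conjugate $V'$ of $V$. We conjugate the $F_j$ accordingly, and choose a basis in which they are coordinate subspaces. By concatenation, rescaling and reversal of time, the curves realized on $J$ form a group $\mathcal R$. Let $\pi:\g\to\g/V'$ be the projection, and let $\iota_j:\g/V'\to\su(F_j)$ be linear right inverses of $\pi$.

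Call $N\in\UU(\C^n)$ with $N'(0)\in\g$ \emph{good} if
$$e^{s\iota_j(y)}\,N\,e^{-s\iota_l(y+\pi N'(0))}\in\mathcal R\qquad\text{for all }y\in\g/V'.$$
This condition does not depend on $j$ and $l$, because $e^{s\iota_j(y)}e^{-s\iota_l(y)}=e^{s(\iota_j-\iota_l)(y)}\in\mathcal R$. Products of good curves are good.

Let $E$ be a block, and let $w=\sum_{a=1}^{15}\beta_a(t)X_a$, where the $X_a$ form a basis of $\su(E)$ and $\beta_a\in L^\infty(J)$. We show that $Q_w$ is good. After renumbering, $F_1,\dots,F_{17}$ are orthogonal to $E$. The control $\sum_a\beta_a(X_a-\iota_a\pi X_a)$ realizes
$$Q_w\exp\Big(-s\sum_a\iota_a(y_a)\Big),\qquad y_a=\pi X_a\int_J\beta_a.$$
Multiply this on the right by $e^{sX}$, where
$$X=\sum_a\iota_a(y_a)+\iota_{16}(y)-\iota_{17}\Big(y+\sum_ay_a\Big)\in V'.$$
The result is the required element, with $j=16$ and $l=17$.

Now let $M\in\UU(\C^n)$ and $M'(0)\in V'$. The induction in Step~2 of the proof of Theorem~\ref{thm:main}, with the terms $\zeta_E(t)w$ omitted, writes $M$ as a product of such curves $Q_w$ and a diagonal factor $e^{sZ}$. Here $Z$ is traceless, so $e^{sZ}$ is itself a product of such curves. Hence $M$ is good, and taking $y=0$ gives $M\in\mathcal R$. Lemma~\ref{lem:short} completes the proof.
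\end{proof}

\paragraph{A hypothesis about the remaining coranks}
The number $4$ enters Section~\ref{sec:construction} only as the size of a block. If the groups $\UU(E)$ of two-dimensional coordinate subspaces generated $\UU(\C^n)$, the same argument would prove the following statement. By Example~\ref{ex:2} it would be optimal. We do not know whether they do.

\begin{hyp}
The conclusion of Theorem~\ref{thm:main} holds for all $c\le n-2$.
\end{hyp}

\end{document}
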